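# A Finite-Particle IMM-Feedback Particle Filter for Stochastic Hybrid Systems without Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorem of Yang, Blom and Mehta for the interacting multiple model-feedback particle filter (IMM-FPF) is a mean-field statement, and it assumes that two boundary value problems can be solved. This paper constructs an $N$-particle version of the filter that needs no such assumption. The particles of each mode are ordered along a curve, neighbors have correlated process noise, and the controls are explicit finite differences.

We assume smooth coefficients with bounded derivatives, a bounded sensor, additive noise, bounded switching rates that are each zero or bounded away from zero, and a prior that has all moments and charges every mode. The process noise may be degenerate or absent, and no density is required. On a finite horizon and for smooth test functions, the error relative to the true posterior is $O(N^{-1/2+\epsilon})$ in every fixed dimension. A second variant has error $O(N^{-1/3+\epsilon})$, with a constant that depends on the state dimension only through norms of the model data. In this dimension-free sense, the exponent $1/3$ is optimal among equally weighted ensembles whose gains satisfy the gain equation to the same accuracy.

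## I. INTRODUCTION

Tracking a maneuvering target and detecting a fault are both estimation problems for a stochastic hybrid system. A continuous state follows one of several models, called *modes*, and the active mode switches at random. The process noise often acts on only a few coordinates, and a switch may reset the state. The posterior can then be singular or have disconnected support.

Yang, Blom and Mehta [1] introduced the IMM-FPF for hybrid estimation. It runs one feedback particle filter (FPF) [2] per mode, and couples these filters through an interaction control. Their main result, [1, Thm. 2], states that each particle has the true mode-conditioned posterior as its conditional law. It has three limitations:

1. The gain and the interaction control are assumed to solve two boundary value problems (BVPs). These can be unsolvable, and an exact filter with continuous paths may not exist (Sec. IV).
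2. The controls depend on the exact law of the particles, so nothing is proved for finite $N$.
3. The proof is given for a scalar state with a density.

Later work addresses parts of this picture. The IMM-FPF was extended to state-dependent switching in [3], with a constant gain implementation. For a single mode, solvability of the gain equation was derived from a Poincaré inequality in [4], [5]; the survey [6] lists the general case as open. The gain approximation errors in [7], [8] are estimated for independent samples from a regular density. For discrete-time transport filters, [9] proves convergence to a mean-field limit, which need not be the posterior. Weighted particle filters converge at the rate $N^{-1/2}$ without any density [10]. We know of no comparable published result for the IMM-FPF.

In this paper, we remove all three limitations for a new finite-particle realization of the IMM-FPF, under assumptions (A1)–(A3) below. Theorem 1 proves convergence to the true posterior with the rates stated in the abstract. It also proves that the controls solve both BVPs approximately, in weak form, with the interaction equation integrated in time. Theorem 2 gives the matching dimension-free lower bound.

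The construction represents a distribution on $\mathbb R^d$ as the image of the uniform distribution on $[0,1]$ under a curve. The Bayes update is then a reparametrization of the curve, and the gain requires only a one-dimensional integral.

Several ingredients come from elsewhere. Mass coordinates are classical for one-dimensional diffusion equations [11]. Reparametrized chains of states appear in the string method [12], and interpolation between ordered particles appears in continuous resampling [13]. Sampling across modes is a feature of the IMM particle filter [14]. Our local moment matching is the recombination of Litterer and Lyons [15].

Sec. II states the problem, Sec. III presents the filter and the results, and Sec. IV gives two examples. The proofs appear in the Appendix.

## II. PROBLEM FORMULATION AND EXACT FILTER

### A. Model, Assumptions and Notation

The state is $X_t\in\mathbb R^d$, the mode is $\theta_t\in\{1,\dots,M\}$, and the observation is $Z_t\in\mathbb R^{d'}$, for $0\le t\le T$. Between switches,
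$$dX_t=a^{\theta_t}(X_t)\,dt+\sigma^{\theta_t}dB_t. \tag{1}$$
A switch from $l$ to $m\ne l$ occurs at rate $q_{lm}(X_t)$ and sends $X_t$ to $\Phi_{lm}(X_t)$. Set $q_{ll}=-\sum_{m\ne l}q_{lm}$ and $\Phi_{ll}=\mathrm{id}$. The observation satisfies
$$dZ_t=h^{\theta_t}(X_t)\,dt+dW_t,\qquad Z_0=0. \tag{2}$$
Here $B$ and $W$ are standard Wiener processes, and $W$ is independent of $(X,\theta)$. The setting of [1] has $d=d'=1$, constant rates and no resets.

We assume the following.

- **(A1)** The maps $a^m$ and $\Phi_{lm}$ are smooth, with bounded derivatives of each order $\ge1$. The $\sigma^m$ are arbitrary constant matrices.
- **(A2)** The functions $h^m$ and $q_{lm}$ are smooth and bounded, with bounded derivatives of each order. For $l\neq m$, either $q_{lm}\equiv0$ or $q_{lm}\ge q_*>0$.
- **(A3)** All moments of $|X_0|$ are finite, and $\mu_0^m:=\mathsf P(\theta_0=m)>0$ for every $m$.

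Derivatives are measured in the Euclidean operator norm. Let $\mathcal F_n$ be the set of $C^n$ functions whose derivatives of orders $0,\dots,n$ are bounded by $1$. For a function $f=(f^m)$ of state and mode, this is required of each $f^m$. We write $\rho(f)=\int f\,d\rho$ and $\mathrm{Cov}_\rho(h,f)=\rho(hf)-\rho(h)\rho(f)$. The norm of $L^p(\mathsf P)$ is $\|\cdot\|_p$.

A constant $C$ may depend on $T,M,d',n$, the order of the moment or derivative being estimated, the bounds in (A1)–(A3), and bounds on $|a^m(0)|$, $|\Phi_{lm}(0)|$ and $\mathrm{tr}(\sigma^m\sigma^{m\top})$. It never depends on $N$. It is *dimension-free* if it has no other dependence on $d$.

### B. Exact Filtering Equations

Let $\pi_t$ be the law of $(X_t,\theta_t)$ given $(Z_s)_{s\le t}$. Decompose it into mode probabilities and mode-conditioned laws:
$$\pi_t(f)=\sum_m\mu_t^{*m}\rho^*_{m,t}(f^m).$$
Let $P_t$ be the semigroup of $(X,\theta)$. The filtering equation [10, Ch. 3], applied to the martingale $P_{t-s}f(X_s,\theta_s)$, gives
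$$\pi_t(f)=\pi_0(P_tf)+\int_0^t\mathrm{Cov}_{\pi_s}(h,P_{t-s}f)\cdot\big(dZ_s-\pi_s(h)\,ds\big). \tag{3}$$

Given mode probabilities $\mu^l$ and laws $\rho_l$, put
$$\mathcal Q_m(f)=\sum_l\mu^l\rho_l(q_{lm}\,f\circ\Phi_{lm}).$$
The gain $\mathsf K$ and interaction control $u$ of mode $m$ should satisfy
$$\rho_m(\mathsf K^\top\nabla f)=\mathrm{Cov}_{\rho_m}(h^m,f), \tag{4}$$
$$\mu^m\rho_m(u\cdot\nabla f)=\mathcal Q_m(f)-\mathcal Q_m(1)\rho_m(f). \tag{5}$$
In the setting of [1], these are the weak forms of the two BVPs whose solvability is assumed there.

## III. IMM-FEEDBACK PARTICLE FILTER ON A CURVE

Suppose that $\rho(f)=\int_0^1f(Y(y))\,dy$ for a smooth curve $Y$. Put $G(y)=-\int_0^y[h(Y)-\rho(h)]$. Since $G(0)=G(1)=0$, integration by parts gives
$$\int_0^1G\;Y'\cdot\nabla f(Y)\,dy=\mathrm{Cov}_\rho(h,f).$$
Thus $Y'G^\top$ serves as a gain in any dimension. If $Y$ is a scalar quantile function, then $Y'=1/\rho(Y)$, and this is exactly the gain of [1]. Similarly, the velocity $-c(1-y)Y'$ removes mass uniformly at rate $c$ and inserts it at $Y(0)$. The interaction is obtained by steering this endpoint through points supplied by the other modes.

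### A. Algorithm

**Parameters.** Fix an integer $n\ge10$, and set
$$L=N^{1/n},\qquad w=L/N,\qquad \delta=L^3/N,\qquad r=n^2,\qquad y_i=i/N. \tag{6}$$
There are two variants. Rule S (sampling) uses $\tau=1/\lceil N^{2/3}\rceil$, and rule C (cubature) uses $\tau=1/\lceil N^{1/2}\rceil$. We take $N\ge N_0(n)$, so that $L^3\ge4r$ and $2\delta\le\tau\le1/4$.

Fix the following smooth functions.

- A cutoff $0\le\chi\le1$, supported in $[\delta,1-\delta]$ and equal to $1$ on $[2\delta,1-2\delta]$, with $|\chi^{(k)}|\le C\delta^{-k}$. Write $\chi_i=\chi(y_i)$ and $\bar\chi=\int\chi$.
- A kernel $\omega$, supported in $(-1,1)$, with integral $1$ and vanishing moments of orders $1,\dots,n-1$. Write $\omega_w=w^{-1}\omega(\cdot/w)$.
- A function $\psi$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\psi(\cdot-j)^2=1$. Write $\psi_j(y)=\psi(y/\delta-j)$.
- A function $0\le\vartheta\le1$ of $|x|^2$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. Write $\Pi(x)=x\,\vartheta(x/L)$.

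Let $\mathsf D$ be the centered difference on the grid $(y_i)$ that uses $r$ neighbors on each side and differentiates polynomials of degree at most $2r$ exactly.

**Particle dynamics.** Each mode $m$ has a bank of particles $X^{i;m}$, $1\le i\le N$. The index $m$ is omitted when it is clear. Define
$$\rho^N_m(f)=\frac1N\sum_if(X^i),\qquad \hat\rho_m(f)=\frac{\sum_i\chi_if(X^i)}{\sum_i\chi_i},$$
and put $\hat h^m=\hat\rho_m(h^m)$, $\hat h=\sum_m\mu^m\hat h^m$ and $\hat q_{lm}=\hat\rho_l(q_{lm})$. With the innovation $dI=dZ-\hat h^m dt$, the filter is
$$dX^i=\chi_i\big[a^m(X^i)\,dt+\sigma^m dB^i\big]+\mathsf K^i\,dI+(\Omega^i+u^i)\,dt, \tag{7}$$
$$\mathsf K^i=(\mathsf DX)^iG(y_i)^\top,\qquad \Omega^i=\tfrac12\big(\mathsf D(|G|^2\mathsf DX)\big)^i,\qquad u^i=-V(y_i)(\mathsf DX)^i, \tag{8}$$
$$d\mu^m=\sum_l\hat q_{lm}\mu^l\,dt+\mu^m(\hat h^m-\hat h)\cdot(dZ-\hat h\,dt), \tag{9}$$
where (9) starts from $\mu_0^m$. The term $\Omega^i$ plays the role of the Wong–Zakai and modified-innovation terms of [1].

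The noise is $B^i=\sum_j\psi_j(y_i)\bar B^j$. The $\bar B^j$ are standard Wiener processes, independent across $j$ and $m$ and independent of the model. Each $B^i$ is therefore a standard Wiener process.

To define $G$ and $V$, let
$$\mathcal G[g](y)=-\int_0^y\frac1N\sum_i\omega_w(v-y_i)\,\chi_i\,\big[g(X^i)-\hat\rho_m(g)\big]\,dv. \tag{10}$$
Then
$$G=\mathcal G[h^m],\qquad V(y)=\frac c{\bar\chi}\int_y^1\chi-\mathcal G[q_{mm}](y),\qquad c=\sum_{l\ne m}\frac{\hat q_{lm}\mu^l}{\mu^m}. \tag{11}$$
For $y\le\delta/2$ we have $G=0$ and $V=c$. For $y\ge1-\delta/2$ both vanish. Hence (8) needs no values $X^i$ with $i>N$. The values with $i\le0$ come from a reference signal.

**Reference signal.** Let $\phi_t=\int_0^tc\,ds$. The law of the mass entering mode $m$, after truncation by $\Pi$, is
$$\gamma_t(f)=\frac{\sum_{l\ne m}\mu^l\hat\rho_l(q_{lm}\,f\circ\Pi\circ\Phi_{lm})}{\sum_{l\ne m}\mu^l\hat\rho_l(q_{lm})}. \tag{12}$$
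If no mode feeds mode $m$, then $\phi\equiv0$ and $\gamma$ is not needed.

A *batch* for a law $\gamma$ on $\{|x|\le L\}$ is a probability measure $\lambda$ with at most $J$ atoms, obtained as follows.

- **Rule S.** Draw one point from $\gamma$, using a fresh random number. Here $J=1$.
- **Rule C.** Partition $[-L,L]^d$ into $\lceil2L^2\rceil^d$ equal cubes. On each cube, replace $\gamma$ by a positive measure on that cube with at most $\binom{n-1+d}{d}$ atoms and the same moments of degree less than $n$.

The measure in rule C exists by Tchakaloff's theorem [16]. For finitely supported $\gamma$, it is obtained measurably by Carathéodory elimination. In this case $J\le C_dL^{2d}$, and Taylor's formula gives $|\lambda(f)-\gamma(f)|\le C_d/N$ for $f\in\mathcal F_n$.

For $-1/\tau-1\le j\le0$, let $\lambda_j$ be a batch for the image of $\rho^*_{m,0}$ under $\Pi$. For $j\ge1$, issue a batch $\lambda_j$ for $\gamma_{t_j}$ at the time
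$$t_j=\inf\{t:\phi_t\ge(j-1)\tau\}.$$
Let $\bar R$ be the step function that runs through the atoms of $\lambda_j$ on $[j\tau,(j+1)\tau)$, giving each atom a subinterval proportional to its mass. Set $\bar R=0$ elsewhere, and $R=\omega_\delta*\bar R$. The initial and boundary values are
$$X_0^i=R(-y_i)\quad(1\le i\le N),\qquad X_t^i=R(\phi_t-y_i)\quad(-r<i\le0).$$
These are causal, because at time $t$ the function $\bar R$ is known up to $\phi_t+\tau$.

### B. Consistency

Set
$$\varepsilon_N=N^{-1/3+3/n}\ \ \text{(rule S)},\qquad \varepsilon_N=N^{-1/2+(2d+3)/n}\ \ \text{(rule C)}. \tag{13}$$
Let $\mathcal Q^N_m$ denote $\mathcal Q_m$ formed from $\mu^l$ and $\rho_l^N$.

**Theorem 1.** *Assume (A1)–(A3), $n\ge10$ and $N\ge N_0(n)$. The filter has a unique strong solution on $[0,T]$, with continuous paths and $\mu^m_t>0$. For all $p\ge2$, $t\le T$, modes $m$ and $f\in\mathcal F_n$:*

*(i) The filter is consistent:*
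$$\|\rho^N_{m,t}(f)-\rho^*_{m,t}(f)\|_p+\|\mu^m_t-\mu^{*m}_t\|_p\le C\varepsilon_N. \tag{14}$$

*(ii) The gain satisfies (4) approximately at time $t$:*
$$\Big\|\frac1N\sum_i\mathsf K^{i\top}\nabla f(X^i)-\mathrm{Cov}_{\rho^N_m}(h^m,f)\Big\|_p\le CN^{-1+3/n}. \tag{15}$$

*(iii) The interaction control satisfies (5) approximately after integration in time:*
$$\Big\|\int_0^t\Big[\frac{\mu^m}N\sum_iu^i\cdot\nabla f(X^i)-\mathcal Q^N_m(f)+\mathcal Q^N_m(1)\rho^N_m(f)\Big]ds\Big\|_p\le C\varepsilon_N. \tag{16}$$

*Under rule S the constants are dimension-free. Under rule C they may also depend on $d$.*

The proof appears in Appendices A–C. Summing over the modes and taking $n$ large gives the following.

**Corollary 1.** *Assume (A1)–(A3) and let $\epsilon>0$. For sufficiently large $n$ and $f\in\mathcal F_n$, the merged estimate $\sum_m\mu^m_t\rho^N_{m,t}(f)$ approximates $\mathsf E[f(X_t)\mid Z_s,\,s\le t]$ in $L^p$. The error is $O(N^{-1/2+\epsilon})$ under rule C. It is $O(N^{-1/3+\epsilon})$, with a dimension-free constant, under rule S.*

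The exponent of rule S cannot be improved by any other choice of particles and gains. The proof appears in Appendix D.

**Theorem 2.** *Fix $n$, $T$ and $M$. For each $N\ge2$ there is a model with $d=1+\lceil\log_2N\rceil$ and $d'=1$, satisfying (A1)–(A3) with bounds independent of $N$, that has the following property. For every $t\le T$, every mode $m$, and all random $X^i,\mathsf K^i\in\mathbb R^d$, $1\le i\le N$, the empirical measure $\rho^N$ of the $X^i$ satisfies*
$$\sup_{f\in\mathcal F_n}\|\rho^N(f)-\rho^*_{m,t}(f)\|_2+\sup_{f\in\mathcal F_n}\Big\|\frac1N\sum_i\mathsf K^i\cdot\nabla f(X^i)-\mathrm{Cov}_{\rho^N}(h^m,f)\Big\|_2\ge\frac{N^{-1/3}}C.$$

**Remark 1.** The filter keeps the architecture of [1]: parallel banks, equal weights, continuous paths, innovation feedback, and interaction by control. It departs from [1] in three ways.

- Particles whose indices differ by less than $2L^3$ may have correlated noise.
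- The model dynamics are tapered for about $4L^3$ particles at the ends of each bank.
- The initial values and the interaction use the reference signal, which takes over the role of resampling in [14].

Theorem 1 makes no claim about the constant gain algorithm of [1].

## IV. EXAMPLES

### A. A Model with No Exact Filter

Take $d=1$, $M=2$, $a=\sigma=h=0$, $q_{12}=q_{21}=1$, $\mu_0=(1/2,1/2)$, and no resets. Let the mode-conditioned priors be smooth densities $p_1$ on $[-2,-1]$ and $p_2$ on $[1,2]$. Then
$$\rho^*_{1,t}=\tfrac12(1+e^{-2t})\,p_1+\tfrac12(1-e^{-2t})\,p_2.$$
A continuous process with these marginals starts in $[-2,-1]$ and almost surely avoids $(-1,1)$ at all rational times. It therefore never reaches $[1,2]$, which is a contradiction. So no control with continuous paths achieves the conclusion of [1, Thm. 2] for this model. Theorem 1 applies to it.

### B. A Maneuvering Target

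Let $X=(x,v)$ with $dx=v\,dt$ and $dv=\sigma\,dB$. Let $v$ be reset to a prescribed value at each maneuver, let the initial state be known, and let the sensor measure the bearing $\arctan(x/x_*)$, where $x_*>0$. This is the target of [1, Sec. IV] with Markov maneuver times. With constant rates and positive initial mode probabilities, (A1)–(A3) hold. Theorem 1 then holds uniformly over $0\le\sigma\le1$, including the noise-free case.

## V. CONCLUSION AND FUTURE WORK

Under (A1)–(A3), a finite-particle IMM-FPF converges to the true posterior even when no exact mean-field filter exists. The rate is nearly the Monte Carlo rate in fixed dimension. Among filters that satisfy the gain equation, the best dimension-free exponent is $1/3$.

The results are asymptotic. The stencil width and $N_0(n)$ are large, and no numerical evaluation has been made. Unbounded sensors, time discretization and time-uniform bounds are not treated.

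## APPENDIX

### A. Well-posedness and Preliminaries

Between issue times, $(X,\mu,\phi)$ solves an SDE whose coefficients are locally Lipschitz on $\{\min_m\mu^m>0\}$. Equation (9) preserves $\sum_m\mu^m=1$. Itô's formula gives
$$\frac{e^{\phi_t}}{\mu^m_t}=\frac1{\mu^m_0}\exp\Big(\int_0^t\big[\tfrac12|\hat h^m-\hat h|^2-\hat q_{mm}\big]ds-\int_0^t(\hat h^m-\hat h)\cdot(dZ-\hat h\,ds)\Big). \tag{17}$$
The integrands are bounded. Hence $\mu^m$ stays away from zero, $\phi$ stays finite, and only finitely many batches are issued. Since $|G|\le C$ and $|V|\le c+C$, equation (7) has linear growth in $X$. The local solution therefore extends uniquely to $[0,T]$.

**Notation.** For a random field $F(y,t)$, write $F=O(\kappa)$ if
$$\mathsf E\sup_{t\le T}\int_0^1|F|^p\,dy\le C_p\kappa^p\qquad\text{for every }p\ge1.$$
The same notation is used for processes and random variables. By Hölder's inequality, $O(\kappa)O(\kappa')=O(\kappa\kappa')$. By (17), $e^\phi$, $1/\mu^m$ and $c$ are $O(1)$. Note also that $dI$ differs from $dW$ by a bounded drift. The dimension $d$ enters the constants below only through the two bounds stated after rule C.

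**Lemma 1.** *Let $U\ge0$ be an Itô process whose drift is at most $C(1+c)(U+\Gamma)$ and whose diffusion coefficient has norm at most $C(U+\Gamma)$. If $U_0$ and $\Gamma\ge0$ are $O(\kappa)$, then $U=O(\kappa)$.*

*Proof.* The process $\bar U_t=e^{-C(t+\phi_t)}U_t$ satisfies
$$\bar U_t\le U_0+\sup_s\Gamma_s+\mathcal M_t,$$
where $\mathcal M$ is a local martingale with $d\langle\mathcal M\rangle\le C(\bar U+\Gamma)^2dt$. After localization, the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give $\bar U=O(\kappa)$. Finally, $e^{C\phi}=O(1)$. ∎

We also use the Euler–Maclaurin formula. If $F$ is $C^k$ on $[0,1]$ and vanishes near $1$, then
$$\Big|\frac1N\sum_{i=1}^NF(y_i)-\int_0^1F\Big|\le CN^{-k}\int_0^1|F^{(k)}|+C\sum_{j<k}N^{-j-1}|F^{(j)}(0)|. \tag{18}$$
Directly from the definitions, for all $k\ge0$,
$$|G^{(k+1)}|\le Cw^{-k},\qquad |V^{(k+1)}|\le C(1+c)w^{-k},\qquad |R^{(k)}|\le CL\delta^{-k}. \tag{19}$$

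### B. The Curve Followed by the Particles

Fix a mode. We compare its particles with a curve driven by the *same* fields $G$ and $V$, computed from the particles. No Lipschitz estimate for the dependence of the gain on the ensemble is then needed. Define
$$d\xi_t(v)=V(\xi_t)\,dt-G(\xi_t)\cdot dI,\qquad \xi_0(v)=v,$$
$$\eta_t(v)=R(-v)+\int_0^t\chi(\xi_s)a(\eta_s)\,ds+\sum_j\int_0^t(\chi\psi_j)(\xi_s)\,\sigma\,d\bar B^j.$$

We use the following standard facts [17, Chs. 3–4]. An Itô equation with progressively measurable coefficients that are smooth in the state, and bounded together with each derivative, generates a flow of $C^\infty$ diffeomorphisms. The flow, its inverse, and stochastic integrals of smooth compactly supported functions of the flow are semimartingales that are smooth in the spatial parameter. They can be differentiated in that parameter and obey the Itô–Wentzell formula.

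These facts apply to $\xi$ after localizing $c$. The equation for $\eta$ is then a pathwise Lipschitz integral equation, and its solution is smooth in $v$. Put
$$Y(\cdot,t)=\eta_t\circ\xi_t^{-1}.$$
As long as $v+\phi_t\le\delta/2$, we have $\xi_t(v)=v+\phi_t$ and $\eta_t(v)=R(-v)$. Hence $Y(y,t)=R(\phi_t-y)$ for $y\le\delta/2$. On $y\ge-\delta$, the field $Y$ involves only batches that have already been issued, so it is adapted.

Say that a scalar field $F$ has *coefficients* $(\alpha,b,\beta_j)$ if
$$d[F(\xi_t,t)]=\alpha\,dt+b\cdot dI+\sum_j\beta_j\cdot d\bar B^j,$$
with the right side evaluated at $\xi_t$. Coefficients transform by the ordinary Itô formula. By the Itô–Wentzell formula, the definition is equivalent to
$$dF=\big[\tfrac12(|G|^2F')'-VF'+G\cdot b'+\alpha\big]dt+(GF'+b)\cdot dI+\sum_j\beta_j\cdot d\bar B^j. \tag{20}$$
Differentiating (20) shows that $F'$ has coefficients
$$\big(\alpha'-V'F'+G'\cdot b_1,\ b_1,\ \beta_j'\big),\qquad b_1=b'+G'F'. \tag{21}$$
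Integrating (20) over $[0,1]$ gives
$$d\!\int F=\Big[cF(0)+\int(\alpha+V'F-G'\cdot b)\Big]dt+\int(b-G'F)\cdot dI+\sum_j\int\beta_j\cdot d\bar B^j, \tag{22}$$
where all integral signs refer to $y$. Componentwise, $Y$ has coefficients $(\chi a(Y),0,\chi\psi_j\sigma)$.

**Lemma 2.** *We have $Y=O(L)$. Let $\Lambda\ge L/\delta$, and suppose that $G^{(j)}$ and $V^{(j)}$ are $O(\Lambda^{j-1})$ for $1\le j\le k$. Then $Y^{(j)}=O(\Lambda^j)$ for $1\le j\le k$.*

*Proof.* For the first claim, apply (22) to $|Y|^p$ with $p$ even. The initial and boundary values are at most $CL^p$, so Lemma 1 applies.

For the second claim, use induction on $k$. By (21), the coefficients of $Y^{(k)}$ are
$$\alpha=\Big[\chi\nabla a(Y)+\tfrac{k(k+1)}2|G'|^2-kV'\Big]Y^{(k)}+\chi^{(k)}a(Y)+\cdots,$$
$$b=kY^{(k)}G'^\top+\cdots,\qquad \beta_j=(\chi\psi_j)^{(k)}\sigma.$$
Each omitted term is a product of bounded derivatives of $a$ with factors of the following types: $Y^{(j)}$ with $1\le j<k$, $G^{(j+1)}$ or $V^{(j+1)}$ with $0\le j<k$, and $\chi^{(j)}$. In each product the indices $j$ sum to $k$, since every application of (21) raises this sum by one. All omitted terms are therefore $O(\Lambda^k)$. So are $\chi^{(k)}a(Y)$ and $\sum_j|\beta_j|$.

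Now apply (22) to $|Y^{(k)}|^p$. By (19), the initial and boundary values are at most $C\Lambda^{kp}$, while $|G'|\le C$ and $|V'|\le C(1+c)$. Young's inequality shows that $U=\int|Y^{(k)}|^p$ satisfies Lemma 1 with $\Gamma=O(\Lambda^{kp})$. ∎

By (19), Lemma 2 applies with $\Lambda=1/w$. Thus
$$Y^{(k)}=O(w^{-k})\qquad\text{for every }k\ge1. \tag{23}$$

**Lemma 3.** $\max_i|X^i-Y(y_i)|=O(N^{3-2n})$.

*Proof.* Put $e_i=X^i-Y(y_i)$ for $1\le i\le N$, and $e_i=0$ otherwise. This agrees with the boundary values, and $e=0$ at time zero. Use the norm $|e|_N^2=N^{-1}\sum_i|e_i|^2$ and its inner product.

Subtract (20) from (7). The process noise cancels, leaving
$$de=\big[\chi(a(X)-a(Y))+\tfrac12\mathsf D(|G|^2\mathsf De)-V\mathsf De+\varrho_0\big]dt+\big[(\mathsf De)G^\top+\varrho_1\big]dI,$$
where
$$\varrho_1=(\mathsf DY-Y')G^\top,\qquad \varrho_0=\tfrac12\big[\mathsf D(|G|^2\mathsf DY)-(|G|^2Y')'\big]-V(\mathsf DY-Y').$$
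Taylor's formula bounds the discrete norm of $\mathsf DF-F'$ by $CN^{-2r}\|F^{(2r+1)}\|_{L^2}$, the last norm being taken over the stencils involved. Also $\|\mathsf D\|\le CN$ and $(Nw)^{-2r}=N^{-2n}$. Hence (19) and (23) give
$$|\varrho_1|_N=O(N^{1-2n}),\qquad |\varrho_0|_N=O(N^{2-2n}).$$

The operator $\mathsf D$ is skew-symmetric, so
$$\langle e,\mathsf D(|G|^2\mathsf De)\rangle=-|(\mathsf De)G^\top|_N^2.$$
This cancels the leading Itô term in $d|e|_N^2$. For a scalar function $g$,
$$2|\langle e,g\mathsf De\rangle|=|\langle e,(g\mathsf D-\mathsf Dg)e\rangle|\le C\sup|g'|\,|e|_N^2.$$
We apply this to $V$ and to the components of $G$. The remaining Itô cross term is at most $CN|e|_N|\varrho_1|_N$.

Lemma 1 therefore applies to $U=|e|_N^2$ with $\Gamma=|\varrho_0|_N^2+N^2|\varrho_1|_N^2$. It gives $|e|_N=O(N^{2-2n})$. Finally, $\max_i|e_i|\le N^{1/2}|e|_N$. ∎

From now on, let $\Lambda=L/\delta=N/L^2$ and $\tilde\rho_m(f)=\int_0^1f(Y)\,dy$. The next lemma improves (23): the curve varies on a scale much longer than $w$.

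**Lemma 4.** *For $1\le k\le n$, we have $Y^{(k)}=O(\Lambda^k)$ and $G^{(k)},V^{(k)}=O(\Lambda^{k-1})$. Moreover,*
$$G'=-\chi[h^m(Y)-\hat h^m]+O(1/N),\qquad V'=-c\chi/\bar\chi+\chi[q_{mm}(Y)-\hat q_{mm}]+O(1/N), \tag{24}$$
$$\sup_{f\in\mathcal F_n}\big(|\rho^N_m(f)-\tilde\rho_m(f)|+|\hat\rho_m(f)-\tilde\rho_m(f)|\big)=O(\delta). \tag{25}$$

*Proof.* Let $g$ be $h^m$ or $q_{mm}$, and put $F=\chi[g(Y)-\hat\rho_m(g)]$. Differentiate (10) $k+1$ times, where $0\le k\le n$. By Lemma 3, replacing $X^i$ with $Y(y_i)$ costs $O(w^{-k}N^{3-2n})$.

Next, replace the sum with an integral, using (18) at order $2n^2$ together with (23). There are no boundary terms, and the cost is $O(w^{-k-1}(Nw)^{-2n^2})$. Both errors are $O(1/N)$, so
$$\mathcal G[g]^{(k+1)}=-\omega_w*F^{(k)}+O(1/N). \tag{26}$$

Suppose that $Y^{(j)}=O(\Lambda^j)$ for $1\le j\le k$, which is vacuous for $k=0$. Then $F^{(k)}=O(\Lambda^k)$. By (26), $G^{(k+1)}$ and $V^{(k+1)}$ are $O(\Lambda^k)$. Lemma 2 then gives $Y^{(k+1)}=O(\Lambda^{k+1})$. This proves the derivative bounds by induction.

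The vanishing moments of $\omega$ give
$$\omega_w*F-F=O((w\Lambda)^n)=O(L^{-n})=O(1/N).$$
With (26), this proves (24).

For (25), insert $\chi$ in the sum and the integral, at cost $O(\delta)$. Then use Lemma 3, and apply (18) at order $n$ to $\chi f(Y)$. The quadrature error is $O((\Lambda/N)^n)=O(N^{-2})$, with a pathwise bound that does not depend on $f$. ∎

### C. Proof of Consistency

Call a deterministic family $(f_s)_{s\le t}$ *regular* if $f_s\in C\mathcal F_n$, the family is $C^{1,2}$ in $(s,x)$, and $|\partial_sf_s|\le C(1+|x|)$. Let $\mathcal L_m$ be the generator of (1) in mode $m$. Applying (22) to $f_s(Y)$ and using (24) gives
$$\begin{aligned}d\tilde\rho_m(f_s)={}&\tilde\rho_m\big(\partial_sf_s+\mathcal L_mf_s+(q_{mm}-\hat q_{mm})f_s\big)ds+c\big[f_s(R(\phi_s))-\tilde\rho_m(f_s)\big]ds\\&+\tilde\rho_m\big((h^m-\hat h^m)f_s\big)\cdot dI+d\mathcal E_s.\end{aligned} \tag{27}$$
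Here and below, $\mathcal E$ denotes an Itô process whose drift and diffusion coefficients are $O(\sqrt\delta)$. Besides the $O(1/N)$ terms in (24), it has two sources.

- The set $\{y\in[0,1]:\chi\ne1\}$ has length at most $4\delta$. By Hölder's inequality it contributes $O(L\delta^{3/4})=O(\sqrt\delta)$.
- The process noise has variance rate $\sum_j|\int\chi\psi_j\sigma^\top\nabla f_s(Y)|^2\le C\delta$, since there are at most $C/\delta$ terms, each at most $C\delta^2$.

In particular, $\tilde\rho_m(f_s)$ has drift $O(L)$ and diffusion coefficient $O(1)$.

**Lemma 5.** *For each $t\le T$ and each regular family,*
$$\int_0^t\mu^m_s\big[f_s(R(\phi_s))-\gamma_s(f_s)\big]d\phi_s=O(\varepsilon_N),\qquad \tilde\rho_{m,0}(f_0)-\rho^*_{m,0}(f_0)=O(\varepsilon_N).$$

*Proof.* The first claim is empty if no mode feeds mode $m$. Let $\mathcal B$ be the set of points in $[-1,\phi_T]$ within distance $\delta$ of a jump of $\bar R$. On the rest of this interval $R=\bar R$, and
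$$|\mathcal B|=O(J\delta/\tau)=O(\varepsilon_N). \tag{28}$$
We may therefore replace $R$ by $\bar R$. We may also discard the times with $\phi_s<\tau$, at cost $C\tau$.

Define $\tilde\gamma$ by (12) with $\tilde\rho_l$ in place of $\hat\rho_l$. Both denominators are at least $q_*\min_l\mu^l$. By (25), $\tilde\gamma_s(f_s)-\gamma_s(f_s)=O(\delta)$, so we may replace $\gamma$ by $\tilde\gamma$. By (9) and (27), $\tilde\gamma_s(f_s)$ has drift $O(L)$ and diffusion coefficient $O(1)$.

Consider a batch $j\ge1$ with $t_j\le t$. Let $A$ be the subinterval assigned to one of its atoms $x_A$. For $s\ge t_j$, put
$$H^A_s=\mu^m_s[f_s(x_A)-\tilde\gamma_s(f_s)],\qquad \Theta^A_s=|A\cap(\phi_s,\infty)|.$$
Integration by parts gives
$$\int_{t_j}^tH^A_s1_A(\phi_s)\,d\phi_s=|A|H^A_{t_j}-\Theta^A_tH^A_t+\int_{t_j}^t\Theta^A_s\,dH^A_s.$$
At every time $s$, the sum of $\Theta_s^A$ over the subintervals already issued is at most $2\tau$. Since $|x_A|\le L$, the Itô coefficients of all the $H^A$ are bounded by a single process that is $O(L)$. By BDG, the last two terms sum over $A$ to $O(\tau L)$.

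Up to $O(\delta)$, the first terms sum to
$$\tau\sum_{j\ge1}1_{\{t_j\le t\}}\,\mu^m_{t_j}\big[\lambda_j(f_{t_j})-\gamma_{t_j}(f_{t_j})\big].$$
This sum has at most $1+\phi_T/\tau$ nonzero terms. Under rule C it is $O(1/N)$.

Under rule S, condition on all randomness except the numbers used for batches $j,j+1,\dots$ of this bank. By pathwise uniqueness, this determines $t_j$ and the state at $t_j$. The summands are thus martingale differences, and Burkholder's inequality bounds the sum by $O(\sqrt\tau)$. All these errors are $O(\varepsilon_N)$, which proves the first claim.

For the second claim, (28) gives
$$\tilde\rho_{m,0}(f_0)=\tau\sum_{j=-1/\tau}^{-1}\lambda_j(f_0)+O(\varepsilon_N).$$
The average differs from $\rho^*_{m,0}(f_0\circ\Pi)$ by $O(\sqrt\tau)$ under rule S, and by $O(1/N)$ under rule C. Removing $\Pi$ costs at most $C/N$, by (A3) and Markov's inequality. ∎

**Proof of (14).** The noise is additive. Hence the spatial derivatives of the switch-free flow have deterministic dimension-free bounds, and its semigroup is bounded on $C^n_b$ for $t\le T$. The jump operator $f\mapsto(\sum_mq_{lm}f^m\circ\Phi_{lm})_l$ is also bounded on $C_b^n$. The perturbation series then gives $P_t\mathcal F_n\subset C\mathcal F_n$. It also shows that, for $f\in\mathcal F_n$, the family $f_s=P_{t-s}f$ satisfies
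$$\partial_sf^l_s+\mathcal L_lf^l_s+\sum_mq_{lm}f^m_s\circ\Phi_{lm}=0. \tag{29}$$
Each $f^m_s$ is therefore regular.

The drift of $\mu^m$ in (9), apart from the innovation term, is $(c+\hat q_{mm})\mu^m$. The product rule and (27) give
$$\begin{aligned}d\big[\mu^m\tilde\rho_m(f^m_s)\big]={}&\mu^m\tilde\rho_m\big((\partial_s+\mathcal L_m+q_{mm})f^m_s\big)ds+\mu^mf^m_s(R(\phi_s))\,d\phi_s\\&+\mu^m\tilde\rho_m\big((h^m-\hat h)f^m_s\big)\cdot(dZ-\hat h\,ds)+d\mathcal E_s.\end{aligned}$$
By Lemma 5 and (25), at cost $O(\varepsilon_N)$ after integration, the second term can be replaced with
$$\sum_{l\ne m}\mu^l\tilde\rho_l(q_{lm}\,f^m_s\circ\Pi\circ\Phi_{lm})\,ds.$$

Put $\tilde\pi_s(f)=\sum_m\mu^m_s\tilde\rho_{m,s}(f^m)$. Removing $\Pi$ from the last expression costs at most $C\tilde\pi_s(g)\,ds$, where
$$g^l=\sum_m\big[1-\vartheta(2\Phi_{lm}/L)\big],\qquad g\in C\mathcal F_n.$$
The signal has all moments, since the drifts and resets grow linearly and the rates are bounded. Markov's inequality thus gives $\|\pi_s(g)\|_p\le C/N$.

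Sum over $m$, and use (29) and $\hat h=\tilde\pi(h)+O(\delta)$. This yields
$$\tilde\pi_t(f)=\pi_0(P_tf)+\int_0^t\mathrm{Cov}_{\tilde\pi_s}(h,f_s)\cdot\big(dZ_s-\tilde\pi_s(h)\,ds\big)+\mathcal R_t, \tag{30}$$
where
$$\|\mathcal R_t\|_p\le C\varepsilon_N+C\int_0^t\Delta_s\,ds,\qquad \Delta_s:=\sup_{f\in\mathcal F_n}\|\tilde\pi_s(f)-\pi_s(f)\|_p\le2.$$

Subtract (3) from (30). The integrands are polynomials in the bounded averages of $h$, $f_s$ and $hf_s$, and the components of these functions lie in $C\mathcal F_n$. The BDG and Minkowski inequalities give
$$\Delta_t^2\le C\varepsilon_N^2+C\int_0^t\Delta_s^2\,ds.$$
Hence $\Delta_t\le C\varepsilon_N$. Test functions supported on mode $m$ now bound $\mu^m-\mu^{*m}$ and the first bracket in
$$\mu^m\big[\tilde\rho_m(f)-\rho_m^*(f)\big]=\big[\mu^m\tilde\rho_m(f)-\mu^{*m}\rho^*_m(f)\big]-\big[\mu^m-\mu^{*m}\big]\rho^*_m(f)$$
on the right-hand side. Since $p$ is arbitrary and $1/\mu^m=O(1)$, (14) follows from (25). ∎

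**Proof of (15).** By Lemma 3 and its proof, replacing $(\mathsf DX)^i\cdot\nabla f(X^i)$ with $f(Y)'(y_i)$ changes the average in (15) by $O(N^{5-2n})$. Here we use $\sup_y|Y'|\le\int(|Y'|+|Y''|)=O(N^2)$.

Apply (18) at order $n-1$ to $Gf(Y)'$. By Lemma 4, the error is $O(N^{1-n}\Lambda^n)=O(1/N)$. Finally, (24) and (25) give
$$\int Gf(Y)'=-\int G'f(Y)=\mathrm{Cov}_{\rho^N_m}(h^m,f)+O(\delta).\qquad∎$$

**Proof of (16).** Argue in the same way with $-V$ in place of $G$. The boundary terms in (18) are now bounded by $Cc\,1_{\mathcal B}(\phi_s)$. By (28), their time integral is $O(\varepsilon_N)$. Further,
$$-\int Vf(Y)'=c\big[f(R(\phi_s))-\rho^N_m(f)\big]+\mathrm{Cov}_{\rho^N_m}(q_{mm},f)+O(\delta).$$
Multiply by $\mu^m$, integrate in time, and apply Lemma 5 and (25). Then remove $\Pi$ as above, using $\|\tilde\pi_s(g)\|_p\le C\varepsilon_N$. This gives (16) and completes the proof of Theorem 1. ∎

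### D. Proof of the Lower Bound

By comparison of volumes, a maximal $1/2$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $2^{d-1}\ge N$ points. Let $x_1,\dots,x_{k_*}$ be all the points $(\pm1,z)$ with $z$ in this subset.

Take $X_0$ uniform on these points and independent of a uniform initial mode. Take $a=\sigma=0$, unit switching rates, and no resets. In every mode let $h(x)=\sin(\pi x^{(1)}/2)$, where $x^{(1)}$ is the first coordinate. Then $h_k:=h(x_k)=\pm1$, and Bayes' formula gives
$$\rho^*_{m,t}(\{x_k\})=\frac{1+h_k\tanh Z_t}{k_*}.$$

Define
$$f_k(x)=h_k\,\vartheta(4(x-x_k)),\qquad g(x)=1-\sum_k\vartheta(8(x-x_k))\ge0.$$
The supports of the $f_k$ have disjoint interiors. Hence $g$ and every sum $\sum_k\pm f_k$ belong to $C\mathcal F_n$. With $\nu=1-\tanh^2Z_t$, we have
$$\mathrm{Cov}_{\rho^*_{m,t}}(h,f_k)=\nu/k_*.$$
Since $Z_t=\pm t+W_t$, also $\mathsf E\nu\ge1/C$.

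Let $\varepsilon$ be the left side of the inequality in Theorem 2, which we may assume finite. Put
$$A_k=\frac1N\sum_i\mathsf K^i\cdot\nabla f_k(X^i),\qquad S=\#\{k:A_k\ne0\}.$$
A particle has $\nabla f_k(X^i)\ne0$ for at most one $k$, and in that case $g(X^i)=1$. Since $\rho^*_{m,t}(g)=0$,
$$\mathsf ES\le N\,\mathsf E\rho^N(g)\le CN\varepsilon.$$

For $f\in\mathcal F_n$, the empirical and true covariances of $h$ and $f$ differ by at most $C\varepsilon$ in $L^2$. Consequently, for every choice of signs,
$$\Big\|\sum_k\pm(A_k-\nu/k_*)\Big\|_2\le C\varepsilon.$$
Averaging the square over all choices of signs gives
$$\mathsf E\sum_kA_k^2\le C\varepsilon^2+2/N.$$
Choosing all signs positive and applying the Cauchy–Schwarz inequality gives
$$\mathsf E\nu-C\varepsilon\le\mathsf E\sum_kA_k\le\Big(\mathsf ES\cdot\mathsf E\sum_kA_k^2\Big)^{1/2}\le C(N\varepsilon^3+\varepsilon)^{1/2}.$$
Since $\mathsf E\nu\ge1/C$, this forces $\varepsilon\ge N^{-1/3}/C$. ∎
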